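# The Exact Cost of Removing Message Passing from Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bag-of-Nodes (BoN) network processes each node separately, pools once, and decodes. With a spectral embedding as input it is universal, which suggests that message passing is redundant. But universality puts no limit on the size of the pooled vector. We determine how large that vector must be. For **every** class of bounded-degree graphs, the number of pooled bits needed to simulate message passing, while tolerating arbitrarily small relative errors in the embedding, has exponent exactly $1-\kappa$. Here $\kappa$ is an explicit spectral invariant of the local limits of the class. On planar and minor-free graphs, $n^{o(1)}$ bits suffice, even for all functions that are Lipschitz in edit distance. On random regular graphs the exponent is $1$, the same as for storing the whole graph. A polynomial barrier persists with exact eigenvectors: on explicit expanders, a one-channel message passing network solves a task on which every BoN with $n^{1/3-\gamma}$ bits does no better than guessing. The lower bounds allow arbitrary node maps, arbitrary decoders, and any associative and commutative readout.

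## 1 Introduction

Message Passing Graph Neural Networks (MP-GNNs) exchange information along edges in every layer. The paper *Universal Graph Neural Networks without Message Passing* (Anonymous) asks whether this is necessary. It gives each node a row of $U\Lambda^{1/2}$, the eigenvalue-aware spectral embedding (EASE), and applies a node-wise MLP, one readout and a graph-level MLP. The resulting model is universal. At width about one hundred, it also competes with MP-GNNs on molecular and protein data.

The theorem does not explain the experiments. Its proof allows the pooled vector to store the entire graph, whereas the trained networks are narrow. What matters in practice is therefore: *on which graphs can a narrow bag of nodes do the work of message passing?*

The answer depends on a coordination problem. To estimate the output of an MP-GNN, it suffices to collect a few random neighborhoods. The nodes of a neighborhood must then all decide to report, although each sees only its own embedding, in an arbitrary eigenbasis. We measure how well they can agree by a number $\kappa\in[0,1]$, the *spectral coherence*, and prove that no pooling scheme achieves a better exponent than this kind of sampling. Our contributions are the following.

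- We determine the exponent of the required pooled size for every bounded-degree class. It equals $1-\kappa$ (Theorem 1).
- We prove a polynomial lower bound for exact eigenvectors in a random eigenbasis (Theorem 2).
- We compute $\kappa$ for the main families (Theorem 3). Minor-free classes have exponent $0$. Sequences with a vertex-transitive local limit have exponent $0$ if the limit is amenable, and $1$ otherwise.

## 2 Related work

**Spectral encodings.** Universality of a BoN on EASE appears in Anonymous and in Ma et al. (2023). Lim et al. (2023) construct sign- and basis-invariant networks. Hordan et al. (2026) obtain universality on simple-spectrum graphs by canonicalization, and Flora et al. (2026) show that truncated spectral encodings can miss distinctions made by 1-WL. These works study which graphs a model can distinguish. Our encodings are complete, and the question is how much must pass through the readout.

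**Width of invariant networks.** Zaheer et al. (2017), Wagstaff et al. (2019) and Amir et al. (2023) bound the pooled dimension needed to represent all set functions. Zweig & Bruna (2022) separate DeepSets from relational networks for analytic activations. Loukas (2020) proves communication lower bounds for MP-GNNs themselves. We know of no earlier result determining the cost of replacing message passing by spectral encodings on a given graph class.

**Sketching.** The closest result in spirit is that of Kallaugher et al. (2018), who express the sketching exponent of subgraph counting from edge streams through a fractional vertex cover. Our planted parities follow the hidden hypermatching problem of Verbin & Yu (2011). In those models, items carry vertex identifiers. Ours carry correlated real vectors, and the combinatorial parameter is replaced by an operator norm.

**Borrowed tools.** Our upper bound uses Gaussian filters from locality-sensitive hashing (Andoni et al., 2017) and the estimator of Horvitz & Thompson (1952). Our lower bounds use Brascamp–Lieb inequalities (Barthe et al., 2011; Chen et al., 2015), whose relevance to common randomness is known (Liu et al., 2016). Theorem 2 also uses the multiplicity argument of Sarnak & Xue (1991).

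## 3 Preliminaries

Fix $\Delta\ge2$ and a finite feature alphabet $\Sigma\supseteq\{0,1\}$. Graphs are simple, with degrees $d_v\in[1,\Delta]$. A finite graph has $n$ nodes and features $x\in\Sigma^V$. The ball $B_r(v)$ has at most $t=\Delta^{r+1}$ nodes.

Put $\hat A=I+D^{-1/2}AD^{-1/2}$, the matrix used in the proofs of Anonymous. Its spectrum lies in $[0,2]$. Let $\Lambda$ be the diagonal matrix of its eigenvalues in increasing order. Unmarked matrix norms are operator norms.

**Definition 1.** *A matrix $Z\in\mathbb R^{n\times n}$, with rows $z_v$, is a **$\delta$-EASE** of $G$ if*
$$\|ZZ^{\mathrm T}-\hat A\|_F\le\delta\sqrt n,\qquad \|Z^{\mathrm T}Z-\Lambda\|_F\le\delta\sqrt n,\qquad\|Z\|\le3.$$

For $\delta=0$ these are exactly the matrices $U\Lambda^{1/2}$, where $U$ ranges over all orthonormal eigenbases.

**Definition 2.** *A **BoN of capacity $W$** computes $\psi\big(\bigoplus_v\phi(x_v,z_v)\big)$. Here $(\mathcal M,\oplus)$ is a commutative monoid with at most $2^W$ elements, $\phi$ is any measurable map into $\mathcal M$, and $\psi$ is arbitrary.*

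This covers sum, mean and max readouts and their concatenations. With $w$ channels of $b$ bits, the capacity is $O(w(b+\log n))$. Real channels can be rounded to this form if their values and the Lipschitz constant of $\psi$ are polynomially bounded. For such networks, capacity is at most width times $O(\log n)$.

### 3.1 What message passing computes

Let $H_r(G,x)$ be the distribution of the isomorphism type of the featured, rooted $r$-ball at a uniform node. Every MP-GNN of fixed depth with mean readout is a continuous function of $H_r$, for some $r$.

Let $\mathcal C$ be a class containing arbitrarily large graphs. Consider distributions on triples $(G,x,Z)$, where $G\in\mathcal C$ has $n$ nodes and $Z$ is a $\delta$-EASE of $G$. Let $W_n(r,\varepsilon,\delta)\ge1$ be the least capacity such that, for each such distribution, some BoN estimates $H_r$ within $\varepsilon$ in $\ell_1$ with probability at least $1-\varepsilon$.

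**Definition 3.** *The **pooling exponent** of $\mathcal C$ is*
$$\alpha(\mathcal C)=\sup_{r,\varepsilon}\ \inf_{\delta>0}\ \limsup_{n\to\infty}\frac{\log W_n(r,\varepsilon,\delta)}{\log n}.$$

The lower bounds need only one MP-GNN. For binary features, apply $h_v\leftarrow\min(h_v,\min_{u\sim v}h_u)$ for $r$ rounds and take the mean. The output $F_r$ is the fraction of nodes whose $r$-ball contains only ones.

An **$(r,\varepsilon)$-task** on graphs $G_n$ consists of two equally likely classes of inputs $(x,Z)$ and a threshold $\theta_n$. With probability $1-o(1)$, we require $F_r>\theta_n+2\varepsilon$ in one class and $F_r<\theta_n-2\varepsilon$ in the other. Message passing solves such a task with a constant margin.

## 4 The cost of removing message passing

### 4.1 Spectral coherence

A node can reweight the spectral coordinates of its own embedding. This gives it access to the vectors $f(\hat A)e_v$, up to an unknown rotation. For a connected graph $X$, finite or infinite, put
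$$\mathcal H_v=\overline{\operatorname{span}}\{\hat A^ie_v:i\ge1\}\subseteq\ell^2(X),$$
and let $P_v$ be the orthogonal projection onto $\mathcal H_v$.

**Definition 4.** *The **spectral coherence** of $X$ is*
$$\kappa(X)=\inf_\pi\Big\|\sum_v\pi(v)P_v\Big\|,$$
*where $\pi$ ranges over finitely supported probability measures on the nodes.*

Thus $\kappa=1$ when any finitely many of these subspaces nearly share a direction, and $\kappa=0$ when arbitrarily many are orthogonal.

A random rooted graph $(X,o)$ is a *local limit* of $\mathcal C$ if, along some sequence in $\mathcal C$ with $n\to\infty$, the ball of each fixed radius at a uniform node converges in law to that of $(X,o)$ (Benjamini & Schramm, 2001). Every such sequence has a convergent subsequence. Let $\kappa(\mathcal C)$ be the largest number such that $\kappa(X)\ge\kappa(\mathcal C)$ almost surely in every local limit.

### 4.2 The exact exponent

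**Theorem 1.** *Every bounded-degree class $\mathcal C$ satisfies*
$$\alpha(\mathcal C)=1-\kappa(\mathcal C).$$
*More precisely, write $\kappa=\kappa(\mathcal C)$.*

*(a) For all $r$ and $\varepsilon,\gamma>0$ there is $\delta>0$ such that $W_n(r,\varepsilon,\delta)\le n^{1-\kappa+\gamma}$ for large $n$. Sum pooling achieves this.*

*(b) For $0<\gamma<1-\kappa$ there are $r$, $\varepsilon\in(0,1/4)$ and arbitrarily large graphs $G_n\in\mathcal C$ with the following property. For every $\delta>0$ there is an $(r,\varepsilon)$-task on $G_n$, with $\delta$-EASE inputs, on which every BoN of capacity $n^{1-\kappa-\gamma}$ has accuracy at most $1/2+o(1)$.*

An $\varepsilon$-estimate of $H_r$ solves an $(r,\varepsilon)$-task, so (a) and (b) give the formula. They are proved in Appendices A.1 and A.2.

The two parts use the two sides of a minimax problem. For (a), duality supplies a direction with squared projection almost $\kappa$ onto the subspace of every node in a ball. A Gaussian vector has a deviation of probability about $1/n$ in that direction. Each node of the ball then sees a deviation of probability about $n^{-\kappa}$, and reports.

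For (b), a typical node has squared influence about $W/n$ on the pooled value. Commutativity makes influences multiply along a parity. The measure $\pi$ then supplies Brascamp–Lieb exponents, which bound the total effect of all planted parities by about $n(W/n)^{1/\kappa}$.

### 4.3 On exact eigenvectors

Part (a) applies in particular to exact EASE, in any eigenbasis. Part (b) uses the tolerance $\delta>0$. The next theorem shows that basis ambiguity alone already forces a polynomial cost.

**Theorem 2.** *There are explicit 6-regular Cayley graphs $G_n$ with the following property. For each $\gamma\in(0,1/3)$ there are $r$, $\varepsilon>0$ and an $(r,\varepsilon)$-task on $G_n$ on which every BoN of capacity $n^{1/3-\gamma}$ has accuracy at most $1/2+o(1)$. In this task $Z=U\Lambda^{1/2}$ exactly, with $U$ a uniformly random orthonormal eigenbasis.*

The proof is in Appendix A.3. The network may know the graph and its spectrum. Isomorphism-invariant node encodings, such as return probabilities, cannot help, since they are constant on $G_n$.

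## 5 Evaluation on graph families

A connected graph is *amenable* if $\|\hat A\|=2$. This is Kesten's spectral form of the usual definition. A function is *harmonic* if its value at each node is the average of its values at the neighbors.

Local limits are *unimodular*, meaning that they satisfy the mass transport principle. We use two standard consequences (Aldous & Lyons, 2007). In an infinite unimodular graph, an invariantly defined set of nodes is almost surely empty or infinite. On a unimodular vertex-transitive graph, $T\mapsto T_{oo}$ is a trace on bounded automorphism-invariant operators.

**Theorem 3.** *(a) Suppose $X$ is amenable, and is either vertex-transitive or has no nonconstant nonnegative harmonic function. Then $\kappa(X)=1$. In particular, this holds for all finite graphs and all recurrent graphs.*

*(b) If $X$ is vertex-transitive, unimodular and nonamenable, then $\kappa(X)=0$.*

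**Corollary 1.** *If $G_n$ converges locally to a vertex-transitive graph $X$, its pooling exponent is $0$ when $X$ is amenable and $1$ otherwise. For example, it is $0$ for the grids $[m]^d$ with $d$ fixed, and $1$ for random $d$-regular graphs with $d\ge3$.*

**Corollary 2.** *If $\mathcal C$ excludes a fixed minor, then $\alpha(\mathcal C)=0$. Moreover, let $f$ be an isomorphism-invariant function on its featured graphs that changes by $O(k/n)$ under $k$ edits of edges or features. For every $\varepsilon>0$ and every distribution of exact EASE inputs, a BoN of capacity $n^{o(1)}$ estimates $f$ within $\varepsilon$ with probability at least $1-\varepsilon$.*

Corollary 2 is a universality theorem for narrow networks. It includes targets such as the independence ratio. The proofs are in Appendix A.4.

## 6 Conclusion

Whether spectral encodings can replace message passing cheaply is decided by the spectral coherence of the graph class. They can on planar graphs, which include most molecular graphs. They cannot on random regular graphs, where the pooled vector needs the same exponent as a description of the whole input.

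Capacity measures the readout only. We do not bound training cost or the size of the two MLPs, and the upper bound uses the full embedding. The lower bounds concern networks that must cope with a random basis, and do not cover preprocessing that first labels the graph canonically. The exact exponent at $\delta=0$ remains open in general, as does the question of which values in $(0,1)$ the coherence can take.

## A Proofs

Implicit constants may depend on every parameter except $n$ and the input. By the spectral theorem, $\mathcal H_v$ contains $f(\hat A)e_v$ for every bounded Borel $f$ with $f(0)=0$. The vectors $\hat A^{1/2}f(\hat A)e_v$, with $f$ a polynomial, are dense in it.

### A.1 Proof of Theorem 1(a)

We prove the bound with $5\gamma$ in place of $\gamma$. Assume first that $s=\kappa-\gamma>0$, and fix $s'\in(s,\kappa)$.

A *$K$-certificate* at $o$ is a family
$$w_v=\big(\hat A^{1/2}f_{v,j}(\hat A)e_v\big)_{j\le K}\in\ell^2(V)^K,\qquad v\in B_r(o),$$
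where the $f_{v,j}$ are polynomials of degree at most $K$ with coefficients in $[-K,K]$. We require $\|w_v\|\le1$, and $\|w\|^2\ge s'$ for every $w$ in the convex hull of the family.

**Lemma 1.** *For every $\varepsilon_0>0$ there is $K$ such that each $G\in\mathcal C$ with $n\ge K$ has $K$-certificates at all but $\varepsilon_0n$ nodes.*

*Proof.* Suppose $\kappa(X)>s'$, and put $S=B_r(o)$. Consider the vectors $(\|P_vm\|^2)_{v\in S}$, where $m$ is a unit vector in $\ell^2(X)^k$, $k$ is arbitrary, and $P_v$ acts componentwise. They form a convex set. For each probability measure $\pi$ on $S$, this set has a point with $\pi$-average greater than $s'$. By separation, it meets $(s',\infty)^S$.

For the corresponding $m$, each unit vector $P_vm/\|P_vm\|$ has inner product greater than $\sqrt{s'}$ with $m$. Polynomial approximation now gives a $K$-certificate for some $K$.

Having a $K$-certificate is monotone in $K$. It depends only on a ball of bounded radius, because the Gram matrix of the $w_v$ does. If the lemma failed for all $K$, a subsequence of counterexamples would converge to a limit whose root has no certificate with probability at least $\varepsilon_0$. This contradicts $\kappa(\mathcal C)>s'$. ∎

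We now build a randomized BoN that succeeds on every input with probability $1-o(1)$. For any input distribution, averaging then fixes its randomness. Constants are chosen in the order $\varepsilon_0,K,\eta,\delta,\eta'$. The number $K$ comes from Lemma 1, and each of the others is sufficiently small given its predecessors.

**Step 1: codes.** The diagonal of $\Lambda$ is monotone and bounded. Step functions therefore give a family $\mathcal N$ of $O(1)$ diagonal matrices with entries in $[0,2]$, such that every possible $\Lambda$ is within Frobenius distance $\delta\sqrt n$ of a member.

Node $v$ forms the $q=(K+1)|\mathcal N|$ vectors $L^iz_v$, for $L\in\mathcal N$ and $0\le i\le K$. It applies a shared Johnson–Lindenstrauss map into $\mathbb R^\ell$, where $\ell=O(\log n)$. It rounds the images to a net, of small constant mesh, of the ball of radius $4\cdot2^K$. The results are the columns of a matrix $Y_v\in\mathbb R^{\ell\times q}$.

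With probability $1-o(1)$, all inner products among the $qn$ vectors are preserved within $\eta'$. Fix such an outcome. The *code* $(x_v,Y_v)$ ranges over a set of size $n^{O(1)}$.

Let $E_v$ be the span of the left singular vectors of $Y_v$ with singular value at least $\eta$. Let $R_v$ be the projection of $(\mathbb R^\ell)^K$ onto $E_v^K$. Define
$$J(S)=\inf\{\|m\|^2:\|R_vm\|\ge1\text{ for all }v\in S\}.$$
Call $S$ *admissible* if $J(S)\le1/s$. This property passes to subsets and is determined by the codes in $S$.

**Step 2: all but $2\varepsilon_0n$ balls are admissible.** Choose $L\in\mathcal N$ close to $\Lambda$. Telescoping, with $Z(Z^{\mathrm T}Z)^iZ^{\mathrm T}=(ZZ^{\mathrm T})^{i+1}$, gives
$$\|ZL^iZ^{\mathrm T}-\hat A^{i+1}\|_F\le C_K\delta\sqrt n\qquad(0\le i\le2K).$$
On all but $\varepsilon_0n$ balls, every entry of these differences is thus at most $\eta$ in absolute value.

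Take such a ball with a certificate. Replace each $\hat A^{i+1/2}e_v$ in the certificate by the column of $Y_v$ representing $L^iz_v$. Then apply $R_v$, which moves each component $Y_va$ by at most $\eta\|a\|$. The Gram entries change by at most $C_K\eta$ in total.

After a slight rescaling, we have vectors $w'_v\in E_v^K$ of norm at most $1$, and the shortest vector $w$ in their convex hull satisfies $\|w\|^2\ge s$. Since $\langle w,w'_v\rangle\ge\|w\|^2$, the vector $m=w/\|w\|^2$ proves admissibility.

**Step 3: selection.** Put $\tau=\sqrt{2s\ln n}$. A standard Gaussian $g\in(\mathbb R^\ell)^K$ *selects* $v$ if $\|R_vg\|\ge\tau$. Let $p(S)$ be the probability that it selects all of $S$. Uniformly over sets of bounded size and numbers $J\le2/s$,
$$J(S)\ge J\ \Rightarrow\ p(S)\le n^{-sJ+o(1)},\qquad J(S)\le J\ \Rightarrow\ p(S)\ge n^{-sJ-o(1)}.\tag{1}$$
To see this, project $g$ onto $\sum_{v\in S}E_v^K$, which has bounded dimension. Selection forces squared norm at least $\tau^2J(S)$, giving the first bound. If $m$ attains $J(S)$, every point within distance $1$ of $(\tau+1)m$ selects $S$, giving the second.

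**Step 4: near independence.** Call $u,v$ *linked* if an entry of $Y_u^{\mathrm T}Y_v$ exceeds $2\eta'$ in absolute value. The matrices $ZL^iL'^jZ^{\mathrm T}$ have bounded operator norm, so each node is linked to $O(1)$ nodes. For unlinked nodes, $\|R_uR_v\|\le\vartheta:=2q\eta'/\eta^2$.

Suppose $S,S'$ are admissible, with no link between them. Write $J=J(S)$ and $J'=J(S')$. We claim that
$$J(S\cup S')\ge J+J'-\gamma.\tag{2}$$
Let $m$ be feasible for $S\cup S'$. Let $w,w'$ be the shortest vectors in the convex hulls of the vectors $R_vm/\|R_vm\|$ over $S$ and over $S'$. Both have inner product at least $1$ with $m$.

As in Step 2, $w/\|w\|^2$ is feasible for $S$, so $\|w\|^2\le1/J$. Similarly $\|w'\|^2\le1/J'$. For $y=Jw+J'w'$ we obtain
$$\|m\|^2\ge2\langle m,y\rangle-\|y\|^2\ge J+J'-2\vartheta/s^2.$$
This proves (2) when $\eta'$ is small.

**Step 5: estimation.** Define $G'$ by joining distinct $u,v$ when the coded value of $\langle z_u,z_v\rangle$ is at least $1/(2\Delta)$. Take $\eta'\le1/(4\Delta)$. Since $\|ZZ^{\mathrm T}\|\le9$, the degrees of $G'$ are at most $(36\Delta)^2$. It differs from $G$ on at most $16\Delta^2\delta^2n$ pairs.

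For $o\in T$, let $\mathbf b(o,T)$ be the indicator vector of the featured type of the $r$-ball of $o$ in $G'[T]$. Put
$$\omega(o,S)=\sum_{T:\ o\in T\subseteq S}(-1)^{|S\setminus T|}\,\mathbf b(o,T).$$
This vanishes unless $S$ lies in the $r$-ball of $o$ in $G'$. Möbius inversion gives $\sum_{S\ni o}\omega(o,S)=\mathbf b(o,V)$. The estimator
$$\hat H=\frac1n\sum_{\substack{(o,S):\ o\in S\\ S\text{ admissible and selected}}}\frac{\omega(o,S)}{p(S)}$$
depends only on the multiset of selected codes.

For all but $3\varepsilon_0n$ roots, the ball is admissible and is the same in $G$ and $G'$. Hence $\|\mathbb E\hat H-H_r\|_1\le C\varepsilon_0$, where $C$ depends only on $\Delta$ and $r$. We choose $\varepsilon_0$ to make this at most $\varepsilon/2$.

There are $O(n)$ pairs $(o,S)$ with $S$ admissible and $\omega(o,S)\neq0$, and each node belongs to $O(1)$ of these sets. Summing over two such pairs,
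$$\mathbb E\|\hat H\|_1^2\le\frac{O(1)}{n^2}\sum\frac{p(S\cup S')}{p(S)p(S')}\le n^{\gamma+o(1)}.$$
Indeed, the $O(n)$ terms with a link are each at most $1/p(S)\le n^{1+o(1)}$. The other terms are each at most $n^{\gamma+o(1)}$, by (1) and (2). By Chebyshev's inequality, the average of $\hat H$ over $\lceil n^{2\gamma}\rceil$ independent Gaussians is within $\varepsilon$ of $H_r$ with probability $1-o(1)$.

**Step 6: pooling.** Since $J(\{v\})\ge1$, (1) and Markov's inequality show that, with probability $1-o(1)$, at most $h=\min(n,\lceil n^{1-s+3\gamma}\rceil)$ nodes are ever selected.

Identify codes with nonzero residues modulo a prime $P>n$ of size $n^{O(1)}$. A node with code $c$ outputs $(c,c^2,\dots,c^h)\bmod P$ if some Gaussian selects it, and zero otherwise. Newton's identities recover the multiset of selected codes from the sum. The decoder knows the Gaussians, so it can compute every $\hat H$. The capacity is $O(h\log n)\le n^{1-\kappa+5\gamma}$.

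Finally, if $\kappa\le\gamma$, let every node report its code, taking $K=1$, and output $H_r(G',x)$. This uses $O(n\log n)$ bits. ∎

### A.2 Proof of Theorem 1(b)

**The task.** Fix disjoint $r$-balls $S_1,\dots,S_N$, with $N=\Omega(n)$. In class $\sigma\in\{0,1\}$, the features are uniform bits conditioned on each $S_i$ having a number of zeros congruent to $\sigma$ modulo $2$.

An $r$-ball containing no entire $S_i$ has uniform features in both classes. Any other $r$-ball is all ones with probability at least $2^{-t}$ in class $0$, and never in class $1$. The class means of $F_r$ therefore differ by at least $2^{-t}N/n$. The variances are $O(1/n)$, since dependence has bounded range. This is an $(r,\varepsilon)$-task, with $\varepsilon$ depending only on $t$ and a lower bound for $N/n$.

**Influences.** Fix a BoN. Signed measures on $\mathcal M$ form a commutative algebra under convolution, and their $\ell_1$ norm is submultiplicative. Writing $[y]$ for the point mass at $y$, put
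$$\mathsf a_z=\tfrac12\big([\phi(1,z)]+[\phi(0,z)]\big),\qquad \mathsf d_z=\tfrac12\big([\phi(1,z)]-[\phi(0,z)]\big).$$
For a set $T$ of nodes, define
$$\operatorname{Inf}(z\mid T)=\Big\|\mathsf d_z*\prod_{u\in T}\mathsf a_{z_u}\Big\|_1\in[0,1].$$
This is the total variation caused by flipping one feature when it is pooled with uniform features on $T$. It is nonincreasing in $T$.

**Lemma 2.** *Fix $Z$.*

*(i) For every $T$, $\ \sum_{v\in T}\operatorname{Inf}(z_v\mid T\setminus v)^2\le2W$.*

*(ii) Let $T_1,\dots,T_t$ be disjoint sets outside the balls, and write $S_i=\{v_{i1},v_{i2},\dots\}$. The total variation distance between the laws of the pooled value in the two classes is at most*
$$\sum_i\prod_{j\le|S_i|}\operatorname{Inf}(z_{v_{ij}}\mid T_j).$$

*Proof.* (i) Let $y$ be the value pooled over $T$ under uniform features. By independence, the mutual informations between $y$ and the individual $x_v$ sum to at most the entropy of $y$, which is at most $W\ln2$. By Pinsker's inequality, the term for $v$ is at least $\operatorname{Inf}(z_v\mid T\setminus v)^2/2$.

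(ii) In class $\sigma$, the value pooled over $S_i$ has law
$$\prod_{v\in S_i}\mathsf a_{z_v}+(-1)^\sigma\prod_{v\in S_i}\mathsf d_{z_v}.$$
Switch the parities one ball at a time. Switching $S_i$ changes the law of the full pooled value by $2\prod_{v\in S_i}\mathsf d_{z_v}$, convolved with probability measures that include every $\mathsf a_{z_u}$ for $u\in\bigcup_jT_j$. Group $v_{ij}$ with $T_j$ and use submultiplicativity. ∎

We use the following Gaussian Brascamp–Lieb inequality (Chen et al., 2015, Theorem 1(i)). If centered, jointly Gaussian vectors $y_v$ have covariance $\mathbf T\preceq\operatorname{diag}(\mathbf T_{vv}/c_v)$, then nonnegative measurable functions satisfy
$$\mathbb E\prod_vf_v(y_v)\le\prod_v\big(\mathbb Ef_v(y_v)^{1/c_v}\big)^{c_v}.\tag{3}$$
It remains to construct a $\delta$-EASE to which (3) applies. Put $s=\kappa+\gamma/2<1$.

**Step 1: weights in the limit.** Choose $G_n\to(X,o)$ with $\Pr[\kappa(X)<s]>0$. On this event $X$ is infinite, because in a finite connected graph every $\mathcal H_v$ contains the Perron vector.

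For some $r_0$, with positive probability, some $r_0$-ball supports a measure $\pi$ with $\|\sum\pi(v)P_v\|<s$. Such a measure has all $\pi(v)<s$. By unimodularity, infinitely many balls then have this property. Average two of these measures with disjoint supports, and divide by $s$. This gives weights with
$$0\le c_v\le\tfrac12,\qquad\sum_vc_v=1/s,\tag{4}$$
and $\sum c_vP_v\preceq I$. Fix $r$ and $p_0>0$ such that $B_r(o)$ supports such weights with probability at least $2p_0$. Neither depends on $\delta$.

**Step 2: spectral bands.** Let $\mu$ be the expected spectral measure of $\hat A$ at $o$. It is the weak limit of the eigenvalue distributions of $G_n$. Divide $[0,2]$ into intervals $I_0,\dots,I_b$ of length at most $\delta/2$, cutting only at points that are not atoms of $\mu$. Let $0=\beta_0<\dots<\beta_b$ be the left endpoints.

Retain the bands with $a\ge1$ and $\mu(I_a)>0$. In $G_n$, their spectral projections $\Pi_a$ have ranks $m_a=\Theta(n)$. Independently for each retained band, let $U_a\in\mathbb R^{n\times m_a}$ be a uniformly random orthonormal basis of the range.

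Form $Z_0$ by placing $\sqrt{\beta_a}\,U_a$ in the columns of band $a$, and zeros in the remaining columns. Then $\|Z_0\|\le\sqrt2$, and both residuals in Definition 1 are at most $(\delta/2+o(1))\sqrt n$.

**Step 3: weights in $G_n$.** Fix a small $\eta>0$. For a ball $S$, write $\Gamma_a=\Pi_a[S,S]$ and $C=\operatorname{diag}(c_v)$. We claim that, for large $n$, at least $p_0n$ roots have weights on their $r$-ball satisfying (4) and
$$C^{1/2}\Gamma_aC^{1/2}\preceq\operatorname{diag}\Gamma_a+\tfrac\eta2I\quad\text{for all retained }a.\tag{5}$$

In $X$, we have $\Pi_ae_v\in\mathcal H_v$. Normalizing these vectors to $\xi_v$, and leaving zero vectors unchanged, gives $\sum c_v\xi_v\xi_v^{\mathrm T}\preceq I$. Passing to the Gram matrix gives (5) without the $\eta$ term.

To transfer this, choose polynomials $f_a$ for which $h_a=f_a-1_{I_a}$ is arbitrarily small in $L^1(\mu)$. We have
$$|h_a(\hat A)_{uv}|\le\tfrac12\big(|h_a|(\hat A)_{uu}+|h_a|(\hat A)_{vv}\big).$$
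By mass transport, the expected sum of these errors over the root ball is at most $t^2\int|h_a|\,d\mu$ in $X$. The same bound holds up to $o(1)$ in $G_n$, since $h_a$ is continuous $\mu$-almost everywhere. The entries of $f_a(\hat A)$ are determined by a ball of bounded radius. Local convergence and Markov's inequality prove the claim.

Greedily choose $N=\lfloor p_0n/(2t^2)\rfloor$ disjoint balls satisfying (4) and (5). They cover at most $n/2$ nodes and define the task.

**Step 4: making each ball Gaussian.** For $v$ in these balls, add independent $N(0,\sigma_{v,a}I/m_a)$ noise to row $v$ of $U_a$. Choose $\sigma_{v,a}\in[\eta,2\eta)$ so that $\Gamma'_a=\Gamma_a+\operatorname{diag}(\sigma_{v,a})$ has diagonal entries in $\eta\mathbb Z$. Since $c_v\le1/2$, (5) gives
$$C^{1/2}\Gamma'_aC^{1/2}\preceq\operatorname{diag}\Gamma'_a.\tag{6}$$
With probability $1-o(1)$, the whole noise matrix has operator norm $O(\sqrt\eta)$, with a constant independent of $\eta$.

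Let $\Phi$ be the resulting $|S|\times m_a$ block of one ball. Its law is invariant under right multiplication by orthogonal matrices. Hence $(\Phi\Phi^{\mathrm T})^{-1/2}\Phi$ is a uniform orthonormal frame. Draw a fresh matrix $\Xi$ of the same shape with independent $N(0,1/m_a)$ entries, and replace $\Phi$ by
$$\Gamma_a'^{1/2}(\Xi\Xi^{\mathrm T})^{1/2}(\Phi\Phi^{\mathrm T})^{-1/2}\Phi.$$
By the polar decomposition of a Gaussian matrix, this has exactly the law of $\Gamma_a'^{1/2}\Xi$. For a given ball, these blocks are independent across bands.

Gaussian tail bounds give $\Phi\Phi^{\mathrm T}=\Gamma'_a+o(1)$ and $\Xi\Xi^{\mathrm T}=I+o(1)$ simultaneously for all balls, with probability $1-o(1)$. Since $\Gamma'_a\succeq\eta I$, the replacement multiplies each band by a block diagonal matrix that is $I+o(1)$ in operator norm.

Assemble the modified bands as in $Z_0$. The rows of each ball are now jointly Gaussian. Each of these rows has one of $k=O(1)$ laws $\nu_1,\dots,\nu_k$, because the diagonals of the $\Gamma'_a$ were rounded.

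**Step 5: an independent background.** Choose disjoint sets $T_1,\dots,T_t$ outside the balls, each of size $L=\lfloor n/\ln n\rfloor$. Replace their rows by independent samples from $\nu=\frac1k\sum_j\nu_j$. Call the resulting matrix $Z$.

An $o(n)\times m_a$ matrix of independent $N(0,1/m_a)$ entries has norm $1+o(1)$ with probability $1-o(1)$. Also $\sum_a(\Gamma'_a)_{vv}\le1+2b\eta$. The new rows therefore have squared operator norm at most $2(1+2b\eta)+o(1)$. Altogether, with probability $1-o(1)$,
$$\|Z\|^2\le4+O(\sqrt\eta)+o(1),\qquad\|Z-Z_0\|_F\le\big(O(\sqrt\eta)+o(1)\big)\sqrt n.$$
For small $\eta$, it follows that $Z$ is a $\delta$-EASE with probability $1-o(1)$. Draw it independently of the class and the features.

**Step 6: indistinguishability.** Let $g(z)$ be the expectation of $\operatorname{Inf}(z\mid T_1)$ over the background rows. Apply Lemma 2(i) to $L+1$ independent samples from $\nu$. Exchangeability and Jensen's inequality give $\int g^2d\nu\le2W/L$. Thus $\int g^2d\nu_j\le2kW/L$ for each $j$.

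The backgrounds are independent of each other and of the balls. By Lemma 2(ii), the total variation distance between the pooled laws is at most
$$\sum_i\mathbb E\prod_{v\in S_i}g(z_v)\le\sum_i\prod_{v\in S_i,\ c_v>0}\big(\mathbb Eg(z_v)^{1/c_v}\big)^{c_v}\le n\Big(\frac{2kW}L\Big)^{1/s}.$$
The first inequality uses (3) and (6). The second uses (4) and $0\le g\le1$. For $W\le n^{1-s-\gamma/2}$, the bound is $o(1)$. Conditioning on $Z$ being a $\delta$-EASE changes it by $o(1)$. The input distribution did not depend on the BoN, so the theorem follows. ∎

### A.3 Proof of Theorem 2

The first lemma is the Brascamp–Lieb inequality of Barthe et al. (2011), extended to products of orthogonal groups. We include its short proof.

**Lemma 3.** *Let $Q$ be Haar distributed on $\prod_aO(\mathcal E_a)$. Let $E_i=\bigoplus_aE_{i,a}$, with $E_{i,a}\subseteq\mathcal E_a$, have projections $\mathsf P_i$. Suppose $c_i>0$ and $\sum c_i\mathsf P_i\preceq I/2$. If each $f_i$ is bounded, bounded below by a positive constant, and depends only on $Q|_{E_i}$, then*
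$$\mathbb E\prod_if_i^{c_i}\le\prod_i(\mathbb Ef_i)^{c_i}.$$

*Proof.* Integrating one factor at a time reduces the claim to one orthogonal group. First work on its identity component. Let $u_i$ be the logarithm of the heat flow of $f_i$. It remains right invariant under $SO(E_i^\perp)$. Its gradient, viewed as a skew matrix, therefore lies in the range of the orthogonal projection
$$\mathcal P_iY=Y-(I-\mathsf P_i)Y(I-\mathsf P_i).$$
Since $\|\mathcal P_iY\|_F^2\le2\|\mathsf P_iY\|_F^2$, we have $\sum c_i\mathcal P_i\preceq I$. Cauchy–Schwarz then gives $|\sum c_i\nabla u_i|^2\le\sum c_i|\nabla u_i|^2$. The time derivative of $\int e^{\sum c_iu_i}$ equals
$$\int e^{\sum c_iu_i}\Big(\sum c_i|\nabla u_i|^2-\Big|\sum c_i\nabla u_i\Big|^2\Big)\ge0.$$
Comparing times $0$ and $\infty$ proves the inequality on this component, and translation proves it on the other. If $E_i$ is a proper subspace, $f_i$ has the same mean on both components. The remaining exponents sum to at most $1/2$, so Hölder's inequality combines the two bounds. ∎

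Write $M=\hat A/2$.

**Lemma 4.** *Let $X$ be a unimodular vertex-transitive graph, possibly finite, and let $\Pi\ne0$ be a spectral projection of $\hat A$. Put $\xi_v=\Pi e_v/\|\Pi e_v\|$ and $\pi(v)=(M^r)_{ov}$. Then*
$$\Big\|\sum_v\pi(v)\xi_v\xi_v^{\mathrm T}\Big\|^2\le\|M\|^{2r}.$$
*If $X$ is finite and $M$ has norm at most $\rho$ on $\mathbf 1^\perp$, the left side is also at most $\rho^{2r}+1/\operatorname{rank}\Pi$.*

*Proof.* The kernel $\mathcal K_{uv}=\langle\xi_u,\xi_v\rangle^2$ is invariant and positive semidefinite. It has unit diagonal and row sums $1/\Pi_{oo}$. The squared Hilbert–Schmidt norm of $\sum\pi(v)\xi_v\xi_v^{\mathrm T}$ is
$$(M^r\mathcal KM^r)_{oo}=(\mathcal K^{1/2}M^{2r}\mathcal K^{1/2})_{oo},$$
by the trace property. Now use $M^{2r}\preceq\|M\|^{2r}I$ or, in the finite case, $M^{2r}\preceq\rho^{2r}I+\mathbf 1\mathbf 1^{\mathrm T}/n$. ∎

**The graphs.** For primes $q\equiv1\pmod{20}$, Lubotzky et al. (1988) construct connected 6-regular Cayley graphs of $PSL_2(\mathbb F_q)$ whose nontrivial adjacency eigenvalues are at most $2\sqrt5$. We may thus take $\rho=(3+\sqrt5)/6<1$. By a theorem of Frobenius, every nontrivial representation of this group has dimension at least $m=(q-1)/2=\Theta(n^{1/3})$.

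Let $\mathcal E_a$ be the eigenspaces orthogonal to $\mathbf 1$, with projections $\Pi_a$. Each of their nonzero invariant subspaces has dimension at least $m$.

Condition on the sign of the constant eigenvector. The random embedding is then $z_v=\Lambda^{1/2}U^{\mathrm T}Qe_v$, where $U$ is fixed, $Q\mathbf 1=\mathbf 1$, and $Q$ is Haar on $\prod_aO(\mathcal E_a)$. The rows in a set $T$ depend only on the restriction of $Q$ to
$$E_T=\bigoplus_a\operatorname{span}\{\Pi_ae_u:u\in T\}.$$
Let $\mathsf P_T$ be the projection onto $E_T$.

**Step 1: the task.** Choose $r$ with $\rho^r\le\gamma/40$, and fix $\Omega(n)$ disjoint $r$-balls $S_i$. Put $p=n^{-2/3-\gamma/2}$. Independently assign each node to at most one of $T_1,\dots,T_t$, choosing each set with probability $p$. Plant parities as in A.2, but only in balls that avoid all $T_j$. Only $o(n)$ balls are lost, with high probability, so this is an $(r,\varepsilon)$-task.

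Let $T$ contain each node independently with probability $p$, and set
$$h_v(Q)=\mathbb E_T\operatorname{Inf}(z_v\mid T\setminus v).$$
We claim that, given $Q$, the distance between the pooled laws is at most
$$\sum_i\prod_{v\in S_i}h_v(Q).\tag{7}$$
By Lemma 2(ii), it suffices to show that $\mathbb E\prod_j\operatorname{Inf}(z_{v_{ij}}\mid T_j\setminus v_{ij})$ does not decrease when the $T_j$ are made independent. Change the memberships of one node at a time. Adding that node to $T_j$ multiplies factor $j$ by some $1-\lambda_j\in[0,1]$, and $1-p\sum_j\lambda_j\le\prod_j(1-p\lambda_j)$. This proves (7).

**Step 2: influences are small.** Lemma 2(i) and Jensen's inequality give $p\sum_vh_v^2\le2W$. Graph automorphisms act as elements of $\prod_aO(\mathcal E_a)$, so all $h_v$ have the same law. Hence
$$\mathbb Eh_v\le\sqrt{2W/(pn)}=O(n^{-\gamma/4}).$$

**Step 3: one row controls each influence.** On each $\mathcal E_a$, the operator $\mathbb E\mathsf P_T$ commutes with the group and has trace at most $pn$. Its eigenvalues have multiplicity at least $m$. Therefore $\mathbb E\mathsf P_T\preceq\zeta I$, where $\zeta=pn/m=O(n^{-\gamma/2})$.

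Let $\xi_v$ be the unit vector along $\Pi_ae_v$, and let $y\in\mathcal E_a$ be a unit vector orthogonal to it. Then
$$\|\mathsf P_{T\cup v}y\|^2\le\|\mathsf P_Ty\|^2+\|\mathsf P_T\xi_v\|^2.$$
Indeed, if adding $v$ adds a unit direction $e\perp E_T$, then $\langle e,y\rangle^2\le1-\langle e,\xi_v\rangle^2=\|\mathsf P_T\xi_v\|^2$. It follows that $\mathbb E(\mathsf P_{T\cup v}-\mathsf P_{\{v\}})\preceq2\zeta I$.

Condition on $Q|_{E_{\{v\}}}$, and let $g_v$ be the conditional mean of $h_v$. The remaining randomness is Haar on $\prod_aO(\mathcal E_a\cap E_{\{v\}}^\perp)$. Apply Lemma 3 to the family indexed by all sets $T$, with
$$c_T=\Pr[T]/(4\zeta),\qquad f_T=\exp\operatorname{Inf}(z_v\mid T\setminus v).$$
Since $e^y\le1+2y$ on $[0,1]$, the conditional mean of $e^{h_v/(4\zeta)}$ is at most $e^{2g_v/(4\zeta)}$. By Markov's inequality and a union bound, with probability at least $1-1/n$ every node satisfies
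$$h_v\le\bar g_v:=\min(1,\,2g_v+8\zeta\ln n).$$
The function $\bar g_v$ depends only on $Q|_{E_{\{v\}}}$, and its mean is $O(n^{-\gamma/4})$.

**Step 4: multiplying over a ball.** For the ball $S_i$ with center $o$, put $c_v=10(M^r)_{ov}/\gamma$. For large $n$, Lemma 4 gives $\sum_vc_v\mathsf P_{\{v\}}\preceq I/2$. In particular $c_v\le1/2$. Lemma 3 yields
$$\mathbb E\prod_{v\in S_i}\bar g_v\le\mathbb E\prod_{v\in S_i}\bar g_v^{\,c_v}\le O(n^{-\gamma/4})^{10/\gamma}=O(n^{-5/2}).$$
By (7), the distance between the two pooled laws is at most $1/n+O(n^{-3/2})$. ∎

### A.4 Proofs of Theorem 3 and its corollaries

*Proof of Theorem 3(a).* If $u\sim v$, then $M^{j+1}e_v\ge M^je_u/(2\Delta)$ entrywise. Hence $\|M^je_u\|\le2\Delta\|M^je_v\|$. The limit of $\|M^je_v\|^{1/j}$ is therefore independent of $v$, and so it equals $\|M\|=1$. Thus $1$ lies in the support of the spectral measure of $M$ at every node. This gives $\|(I-M)M^je_v\|=o(\|M^je_v\|)$.

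Put $w_v=M^je_v/\sqrt{d_v}\in\mathcal H_v$. Then
$$w_v-\frac1{d_v}\sum_{u\sim v}w_u=2(I-M)w_v.$$
Along a subsequence of $j$, the ratios $\langle w_u,w_v\rangle/\|w_o\|^2$ converge for all $u,v$. The limit $k(u,v)$ is symmetric, nonnegative and harmonic in each variable, with $k(o,o)=1$.

If nonnegative harmonic functions are constant, then $k\equiv1$. If $X$ is vertex-transitive, then $k(\cdot,v)$ attains its maximum $1$ at $v$, so again $k\equiv1$. In both cases, the distance from $w_o/\|w_o\|$ to each fixed $\mathcal H_v$ tends to zero. Hence $\kappa(X)=1$. Finite and recurrent graphs are amenable and have only constant nonnegative harmonic functions. ∎

*Proof of Theorem 3(b).* Partition $(0,2]$ into dyadic intervals of equal length. Let $P'_v$ project onto the span of the corresponding spectral components of $e_v$. For $\pi(v)=(M^r)_{ov}$, the operator $\sum\pi(v)P'_v$ is block diagonal over the intervals. By Lemma 4, each block has norm at most $\|M\|^r$.

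As the partition is refined, $P'_v\to P_v$ strongly. Thus $\kappa(X)\le\|M\|^r$ for every $r$, and $\|M\|<1$. ∎

Corollary 1 follows from Theorems 1 and 3. The grids converge locally to $\mathbb Z^d$, and random $d$-regular graphs converge to the $d$-regular tree.

*Proof of Corollary 2.* Local limits of bounded-degree graphs excluding a fixed minor are almost surely recurrent. This is due to Benjamini & Schramm (2001) for planar graphs. For the general case see Lee (2021), who also credits Angel and Szegedy. Hence $\kappa(\mathcal C)=1$ and $\alpha(\mathcal C)=0$.

Newman & Sohler (2013) prove the following for hyperfinite classes, which include bounded-degree minor-free classes. For every $\varepsilon'>0$ there are $r$ and $\eta>0$ such that two sufficiently large $n$-node graphs in the class, whose $r$-ball distributions differ by at most $\eta$, become isomorphic after at most $\varepsilon'n$ edge edits.

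This extends to features. Attach leaves so that a node with the $j$-th feature has degree $\Delta+j$, and pad the smaller graph with isolated nodes. The resulting graphs still exclude a fixed minor, and close featured distributions give close unfeatured ones. An approximate isomorphism preserves degrees at all but $O(\varepsilon'n)$ nodes, so it matches almost all original nodes and their features.

The decoder now estimates $H_r$ within $\eta/2$, using Theorem 1(a). It outputs the value of $f$ on any featured $n$-node graph from $\mathcal C$ whose distribution is within $\eta/2$ of the estimate. The error is $O(\varepsilon')$, which is at most $\varepsilon$ for small $\varepsilon'$. ∎
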